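# THE RANK OF INFORMATION NEEDED FOR APPROACHABILITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Katz [9] asked how the class of sets approachable in the sense of Blackwell [2] depends on what player I is told, and he classified his answers by the rank of an information matrix. In an $r\times s$ game, rank one yields the smallest class, and rank $rs$ yields every convex set that can be approached at all. This paper asks what the intermediate ranks can yield. If the information matrix may be designed for the game, but its rank is limited, how much of the class must be given up?

We use Katz's model. Let $G=\|g(i,j)\|$ be an $r\times s$ matrix of points of Euclidean space $\mathbb R^N$, with convex hull $C_G$. Let $\mathscr I=\|e_{(i,j),a}\|$ be an $rs\times t$ stochastic matrix. When the moves at a stage are $(i,j)$, player I is told only a signal $a$, drawn from the row $e_{(i,j)}$. Denote the two simplices of mixed moves by $P$ and $Q$. A strategy $f$ of player I assigns a point of $P$ to each finite sequence of signals, and a strategy $h$ of player II is a sequence of points of $Q$. Write $\bar Y_n$ for the average of the first $n$ payoffs. A closed set $S\subseteq C_G$ is *approachable* in $(G,\mathscr I)$ if some $f$ makes $\operatorname{dist}(\bar Y_n,S)\to0$ almost surely against every $h$.

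Call $S$ *feasible* if it is approachable in $(G,\mathscr I)$ for at least one $\mathscr I$. Extend $g$ bilinearly and put $T(q)=\{g(p,q):p\in P\}$. A closed convex set that meets every $T(q)$ is feasible [2], [9, Theorem 4]. Define
$$S^\varepsilon=\{x\in C_G:\operatorname{dist}(x,S)\le\varepsilon\},\qquad
\lambda(G,\mathscr I,S)=\inf\{\varepsilon\ge 0:S^\varepsilon\text{ is approachable in }(G,\mathscr I)\}.$$
Call $G$ *normalized* if all $|g(i,j)|\le1$. The quantity to be determined is
$$\Delta(r,s,k)=\sup_G\ \inf_{\operatorname{rank}\mathscr I\le k+1}\ \sup_S\ \lambda(G,\mathscr I,S).$$
Here $G$ runs over the normalized $r\times s$ games in all dimensions $N$, and $S$ runs over all feasible sets, convex or not. Throughout, $r,s\ge2$ and $k\ge1$, and $c,C$ denote positive absolute constants that may change from line to line.

We show that $\Delta=0$ when $rk\ge s-1$, and that otherwise
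$$c\rho\le\Delta(r,s,k)\le C\rho,\qquad
\rho=\min\left\{1,\ \left(\frac1k\log\frac{s-1}{rk}+\frac1s\right)^{1/2}\right\}.\tag{1}$$
Thus the rank that preserves the whole class in every game is $1+\lceil(s-1)/r\rceil$, far less than $rs$. For fixed $r$, small fixed $\varepsilon$ and large $s$, the rank needed to preserve the class within $\varepsilon$ is of order $\varepsilon^{-2}\log s$. When $s\ge7000\,rk$ the lower bound holds for one fixed polytope. In that range, designing the information for a single target gains at most a constant factor in the worst case.

The later theory of approachability with signals takes the signals as given. For a player who recalls his own moves, Perchet [14] characterized the approachable convex sets, Mannor, Perchet and Stoltz [12] gave a primal condition, and Perchet and Quincampoix [15] treated general closed sets. I know of no earlier study of the best signals of a given rank. On the geometric side, the closest result is Carl and Pajor's estimate [3] of the Gelfand numbers of an operator from $\ell_1^s$ into Hilbert space. Applied to each row of $G$ separately, it leads to an upper bound of order $(k^{-1}\log(1+s/k))^{1/2}$. That bound misses both the dependence on $r$ in (1) and the behavior near $rk=s-1$.

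In §2 the problem is related to a subspace attached to $\mathscr I$. Section 3 gives the exact threshold and §4 the upper bound in (1). The single polytope is constructed in §5, and §6 completes the lower bound.

**2. What an information matrix conceals.** For $v\in\mathbb R^s$ put $e(i,v)=\sum_jv_je_{(i,j)}$. Let
$$H=\Big\{v\in\mathbb R^s:\sum_j v_j=0\Big\},\qquad K(\mathscr I)=\{v\in H:e(i,v)=0\text{ for all }i\}.$$
Two mixed moves of player II are indistinguishable exactly when their difference lies in $K(\mathscr I)$. We will use repeatedly that every $v\in H$ with $\|v\|_1=2$ is a difference $q-q'$ of points of $Q$, namely its positive and negative parts.

LEMMA 1. *If $\operatorname{rank}\mathscr I\le k+1$, then $\dim K(\mathscr I)\ge s-1-rk$. Conversely, every subspace of $H$ of dimension at least $s-1-rk$ is $K(\mathscr I)$ for some $\mathscr I$ with $k+1$ columns and positive entries.*

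*Proof.* The column space of $\mathscr I$ contains the constant vector. It is therefore spanned by that vector and $k$ others, $\psi_1,\dots,\psi_k$. Then $K(\mathscr I)$ is cut out of $H$ by the $rk$ equations $\sum_j\psi_a(i,j)v_j=0$.

Conversely, describe a given subspace of $H$ by $rk$ equations of this form. For small $\eta>0$ put $e_{(i,j),a}=1/(k+1)+\eta\psi_a(i,j)$ for $a\le k$, and give the remaining probability to the last signal. ∎

The next lemma is a special case of Perchet's necessary condition [14].

LEMMA 2. *Let $S$ be convex and approachable in $(G,\mathscr I)$, and let $q,q'\in Q$ satisfy $q-q'\in K(\mathscr I)$. Then some $p\in P$ has $g(p,q)\in S$ and $g(p,q')\in S$.*

*Proof.* Fix an approaching strategy. The moves of player I have the same law against the constant strategies $q$ and $q'$. Let $p_n$ be their expected empirical distribution up to stage $n$. In the two cases $E\bar Y_n$ equals $g(p_n,q)$ and $g(p_n,q')$. In both, $\operatorname{dist}(E\bar Y_n,S)\le E\operatorname{dist}(\bar Y_n,S)\to0$. Take for $p$ a limit point of $p_n$. ∎

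Hou [8] and Spinat [17] proved that, with complete information, an approachable set contains a set satisfying Blackwell's separation condition. Katz's definition asks for no uniformity in $h$, and his player II cannot react to the play, so we prove the version needed here.

LEMMA 3. *Every feasible set $S$ contains a nonempty closed set $B$ with the following property. If $x\in\mathbb R^N$ and $y$ is a point of $B$ nearest to $x$, then some $p\in P$ satisfies*
$$\langle x-y,\ g(p,j)-y\rangle\le0\quad\text{for all }j.\tag{2}$$

*Proof.* Let $f$ approach $S$, and put $\delta_n=\operatorname{dist}(\bar Y_n,S)$. For each $l\geq 1$ there is a finite sequence $\sigma_l$ in $Q$, of length $n_l\ge l$, such that $E\delta_n\le1/l$ for all $n\ge n_l$ and all $h$ beginning with $\sigma_l$. Otherwise, successive extensions would produce one $h$ with $E\delta_n>1/l$ for infinitely many $n$, contrary to bounded convergence.

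Consider all sequences $(h^l,m_l)$ in which $h^l$ begins with $\sigma_l$ and $m_l\ge n_l$. Let $\mathscr M$ be the set of all subsequential weak limits of the laws of $\bar Y_{m_l}$ under $(f,h^l)$. Let $B$ be the closure of the union of their supports. Then $\emptyset\ne B\subseteq S$.

Suppose that no $p$ satisfies (2) for some $x,y$. By the minimax theorem there are $q\in Q$ and $\eta>0$ with $\langle x-y,z-y\rangle\ge\eta$ for all $z\in T(q)$. Hence, for small $\theta>0$, the compact set $(1-\theta)y+\theta T(q)$ lies in the open ball with center $x$ and radius $|x-y|$. For some $\alpha>0$ its closed $2\alpha$-neighborhood $F$ also lies in that ball, so $F\cap B=\emptyset$.

Choose $\mu\in\mathscr M$ giving mass $\beta>0$ to the open $\alpha$-ball about $y$, and let $(h^l,m_l)$ produce $\mu$ along a subsequence. Change $h^l$ to the constant $q$ after stage $m_l$, and put $m_l'=\lceil m_l/(1-\theta)\rceil$. By the law of large numbers for bounded martingale differences, the distance from $T(q)$ of the average payoff over stages $m_l+1,\dots,m_l'$ tends to zero in probability. Thus $\liminf\Pr\{\bar Y_{m_l'}\in F\}\ge\beta$ along the subsequence. Since $F$ is closed, some member of $\mathscr M$ gives it positive mass. This contradicts $F\cap B=\emptyset$. ∎

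Estimating the opponent's play on long blocks is a standard device, going back to Kohlberg; see [12]. Here player I does not see his own random moves, so he will draw the dates of his experiments from the noise in the signals.

THEOREM 1. *Suppose that $\mathscr I$ has positive entries and $t\ge2$. Put*
$$w=\max\{|g(i,v)|:1\le i\le r,\ v\in K(\mathscr I),\ \|v\|_1\le2\}.$$
*Then $S^w$ is approachable in $(G,\mathscr I)$ for every feasible $S$.*

*Proof.* The moves $j_n$ of player II do not depend on the play, so we may condition on them and regard them as fixed. Take $B\subseteq S$ from Lemma 3.

Let $\ell_b$ be the power of two in $[b^4,2b^4)$. Choose $b_0$ so that $rb\log_2\ell_b\le b^2$ for $b\ge b_0$. Divide time into blocks numbered $b_0,b_0+1,\dots$. Block $b$ has $b^3$ preliminary stages followed by $\ell_b$ main stages. At its start player I selects $p_b\in P$, by a rule given below.

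In the preliminary stages he plays move 1. He divides these stages into $b^2$ runs of length $b$, and records the parity of the number of occurrences of signal 1 in each run. The resulting bits are independent. Their joint law is within total variation $b^2\kappa^b$ of the uniform law, where $\kappa=\max_j|1-2e_{(1,j),1}|<1$.

With these bits he names main stages $\tau(i,u)$, for $1\le i\le r$ and $1\le u\le b$, spending $\log_2\ell_b$ bits on each. If the named stages are distinct, he plays the pure move $i$ at $\tau(i,u)$ and plays $p_b$ at the other main stages. He forms the empirical distribution $\hat e_i$ of the signals received at $\tau(i,1),\dots,\tau(i,b)$, and chooses $\hat q_b\in Q$ to minimize $\max_i\|e(i,\hat q_b)-\hat e_i\|_\infty$. If the named stages are not distinct, he plays $p_b$ at all main stages and takes for $\hat q_b$ a fixed point of $Q$.

Let $q_b$ be the empirical distribution of II's moves over the main stages of block $b$. If the bits were uniform, the $\tau(i,u)$ would be independent and uniform, and two would coincide with probability at most $r^2/b^2$. Outside that event, the signals forming $\hat e_i$ could be coupled with $b$ independent draws from $e(i,q_b)$. By Hoeffding's inequality, the actual probability of either a coincidence or $\max_i\|\hat e_i-e(i,q_b)\|_\infty>b^{-1/4}$ is therefore at most
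$$b^2\kappa^b+r^2b^{-2}+2rt\,e^{-2\sqrt b}.$$
This is summable, so almost surely $e(i,\hat q_b-q_b)\to0$ for every $i$. Every limit point of $\hat q_b-q_b$ then belongs to $K(\mathscr I)$, and hence
$$\limsup_b|g(p_b,\hat q_b)-g(p_b,q_b)|\le w.\tag{3}$$

Put $L_b=\sum_{u=b_0}^b\ell_u$ and $z_b=L_b^{-1}\sum_{u=b_0}^b\ell_u\,g(p_u,\hat q_u)$. Choose $p_{b_0}$ arbitrarily, and for $b>b_0$ choose $p_b$ to satisfy (2) with $x=z_{b-1}$. The whole strategy depends only on the signals. With $D=\operatorname{diam}C_G$, inequality (2) gives
$$L_b^2\operatorname{dist}(z_b,B)^2\le L_{b-1}^2\operatorname{dist}(z_{b-1},B)^2+D^2\ell_b^2.$$
Thus $\operatorname{dist}(z_b,B)\to0$.

The preliminary and named stages have density zero, and each block is asymptotically negligible compared with the time preceding it. By the strong law for bounded martingale differences, almost surely
$$\bar Y_n-L_b^{-1}\sum_{u=b_0}^b\ell_u\,g(p_u,q_u)\to0,$$
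where $b$ is the block containing $n$. Together with (3), this shows that every limit point of $\bar Y_n$ lies in $S^w$. ∎

**3. The rank at which nothing is lost.** The following theorem gives the least rank at which, in every game, a suitable matrix yields all feasible sets. It covers nonconvex sets as well as the convex sets of [9, Theorem 4].

THEOREM 2. (a) *If $k\ge\min\{N,(s-1)/r\}$, then for every $r\times s$ game $G$ in $\mathbb R^N$ there is an $\mathscr I$ with $k+1$ columns for which all feasible sets are approachable.*

(b) *If $rk<s-1$, there are an $r\times s$ game in $\mathbb R^{2s}$ and a feasible convex set that is approachable for no $\mathscr I$ of rank at most $k+1$.*

*Proof.* (a) The subspace $\{v\in H:g(i,v)=0\text{ for all }i\}$ has codimension at most $\min\{rN,s-1\}\le rk$ in $H$. Apply Lemma 1, and then Theorem 1 with $w=0$.

(b) Define $G$ by $g(p,q)=(p_1q,q)$, and let
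$$S=\Big\{(x,y)\in C_G:\sum_{j=1}^s(x_j-\theta y_j)\big(\theta^j-\tfrac12\big)\le0\ \text{ for all }\theta\in[0,1]\Big\}.$$
The function $\sum_jq_j\theta^j$ increases strictly from 0 to 1 on $[0,1]$. Let $\theta(q)$ be the point where it equals $1/2$. The condition $g(p,q)\in S$ reads $(p_1-\theta)(\sum_jq_j\theta^j-\frac12)\le0$ for all $\theta$, and this is equivalent to $p_1=\theta(q)$. So $S$ meets every $T(q)$ and is feasible.

Suppose $S$ is approachable in $(G,\mathscr I)$, and let $v\in K(\mathscr I)$. For $q$ in the relative interior of $Q$ and small $\eta>0$, Lemma 2 gives $\theta(q+\eta v)=\theta(q)$. Hence $\sum_jv_j\theta(q)^j=0$. The function $\theta(q)$ is continuous and nonconstant, so the polynomial $\sum_jv_j\theta^j$ has infinitely many roots. Thus $K(\mathscr I)=\{0\}$, and Lemma 1 rules out rank at most $k+1$. ∎

**4. Smaller rank: the upper bound.** From now on $rk<s-1$. Put
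$$d=s-1-rk,\qquad\Lambda=\log\frac{s-1}{rk},\qquad\text{so that}\qquad \frac ds\le\Lambda\le\frac d{rk}.$$
We need four published results.

(A) (Kashin; Garnaev and Gluskin [5].) For $1\le m<s$, there is a subspace of $\mathbb R^s$ of codimension at most $m$ on which $|v|\le C(m^{-1}\log(es/m))^{1/2}\|v\|_1$.

(B) (Pajor and Tomczak-Jaegermann [13].) Let $W\subset\mathbb R^N$ be compact, convex and symmetric, and let $\gamma$ be a standard Gaussian vector. For $m\ge1$, some subspace of codimension at most $m$ meets $W$ only in points of length at most $Cm^{-1/2}E\max_{z\in W}\langle\gamma,z\rangle$.

(C) (Gordon [7]; see also [4].) Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, with $d\le n$. For any matrix $A$ with $n$ columns, $E\|A\Gamma\|\le\|A\|_{HS}+\sqrt d\,\|A\|$. For $\theta>0$, the least singular value of $\Gamma$ is below $\sqrt n-\sqrt d-\theta$ with probability at most $e^{-\theta^2/2}$.

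(D) (Royen [16].) The centered Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

The use of a correlation inequality in place of a union bound follows Gluskin [6].

THEOREM 3. *Let $rk<s-1$. For every normalized $r\times s$ game there is an $\mathscr I$ with $k+1$ columns such that $S^{C\rho}$ is approachable for every feasible $S$.*

*Proof.* Write $A_iv=g(i,v)$. The columns of $A_i$ have length at most one. By Lemma 1 and Theorem 1, and since always $|A_iv|\le\|v\|_1$, it suffices to find $K\subseteq H$ of dimension at least $d$ such that
$$|A_iv|\le C(\Lambda/k+1/s)^{1/2}\|v\|_1\qquad(v\in K,\ 1\le i\le r).\tag{4}$$

*Case 1: $d\ge s/20$.* Here $\Lambda\ge1/20$, so (4) is trivial if $k=1$. For $k\ge2$ put $k'=\lfloor k/2\rfloor$ and $m=rk'$. Then $\log(es/m)\le C\Lambda$. Let $K_0$ be the subspace given by (A), and let
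$$W_i=\{A_iv:v\in K_0,\ \|v\|_1\le1\}.$$

The coordinates of $\xi=A_i^T\gamma$ are centered Gaussian variables of variance at most one. Put $\theta=2(\log(es/m))^{1/2}$. Let $\xi'$ be obtained from $\xi$ by replacing with zero the coordinates of absolute value at most $\theta$. The Cauchy–Schwarz inequality gives
$$E|\xi'|^2\le s\sqrt3\,(2e^{-\theta^2/2})^{1/2}\le m.$$
Since $\langle\xi,v\rangle\le\theta\|v\|_1+|\xi'||v|$, it follows from (A) that $E\max_{z\in W_i}\langle\gamma,z\rangle\le C\sqrt\Lambda$.

By (B) there is a subspace $F_i$ of codimension at most $k'$ such that all points of $W_i\cap F_i$ have length at most $C(\Lambda/k)^{1/2}$. The subspace
$$K=H\cap K_0\cap\bigcap_iA_i^{-1}F_i$$
has codimension at most $2rk'\le rk$ in $H$, and it satisfies (4).

*Case 2: $d<s/20$.* Here $s>20$. Let $V$ consist of the vectors of $H$ that lie in the subspace given by (A) for $m=\lfloor s/4\rfloor$ and are orthogonal to the first $\lfloor k/4\rfloor$ right singular vectors of each $A_i$. Its dimension $n$ is at least $s/2-1\ge0.45s$. The squared singular values of $A_i$ sum to at most $s$. Therefore
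$$\|A_i|_V\|_{HS}\le\sqrt s,\qquad\|A_i|_V\|\le2\sqrt{s/k},\qquad|v|\le Cs^{-1/2}\|v\|_1\quad(v\in V).$$

Let $\Gamma:\mathbb R^d\to V$ be standard Gaussian, and put $\mu=\sqrt s+2\sqrt{ds/k}$. By (C) and Markov's inequality, each event $\|A_i\Gamma\|\le200\mu$ has probability at least $199/200$. These events are closed, symmetric and convex. By (D), they all occur with probability at least $(199/200)^r\ge e^{-s/100}$.

On the other hand, $\sqrt n-\sqrt d\ge0.4\sqrt s$. By (C), the least singular value of $\Gamma$ is below $\sqrt s/5$ with probability at most $e^{-s/50}$, which is smaller than $e^{-s/100}$. Hence some $\Gamma$ satisfies all $r$ inequalities and has least singular value at least $\sqrt s/5$. Its range $K$ has dimension $d$, and for $v\in K$,
$$|A_iv|\le\frac{1000\mu}{\sqrt s}|v|\le C\left(\frac1{\sqrt s}+\sqrt{\frac d{ks}}\right)\|v\|_1.$$
Since $d/s\le\Lambda$, this proves (4). ∎

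**5. Smaller rank: a single target.** We now construct one polytope that defeats every information matrix of small rank. Some moves of player II will serve as questions and the others as data. The target will force player I to answer whichever question predominates.

The data come from a sparse matrix that has no good approximation of low rank. The counting argument for it is adapted from Larsen and Nelson [11]; see also Alon and Klartag [1].

LEMMA 4. *Let $\nu,m,M$ be integers with $1\le\nu\le m$ and $M\ge2304m$. There are a positive integer*
$$\omega\le1+\frac{60m}{\nu\log(M/m)}$$
*and a zero–one matrix $X$, with $M$ columns and at most $M$ rows, having the following properties.*

(i) *The rows fall into $\nu$ groups, and each column has exactly $\omega$ ones in each group.*

(ii) *Every subspace of $\mathbb R^M$ of codimension at most $m$ contains a $v$ with $\|Xv\|_\infty>\|v\|_1/10$.*

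*Proof.* Put
$$b=\lfloor(M/(9m))^{1/2}\rfloor\ge16,\qquad\omega=\Big\lceil\frac{20m}{\nu\log b}\Big\rceil,\qquad D=\nu\omega,\qquad R=Db.$$
Since $M/m\le9(b+1)^2\le b^3$, the stated bound on $\omega$ holds. Also $D\log b\ge20m$ and $D\le9m$, so $Rb\le M$.

Divide $R$ coordinates into $D$ cells of size $b$, and divide the cells into $\nu$ groups of $\omega$ cells each. A *word* is a zero–one vector with exactly one 1 in each cell. There are $b^D$ words. Let
$$U=\{x\in\mathbb R^R:\|x\|_\infty\le1/10\}+\{x\in\mathbb R^R:|x|\le\sqrt D/7\}.$$

We first show that, for any subspace $F$ of dimension at most $m$, the proportion of words lying in $F+U$ is at most $e^{-m}$. Such a word lies in $(F\cap11U)+U$. By the usual volume comparison, $F\cap11U$ is covered by $23^m$ translates of $U$. So these words lie in $23^m$ translates of $2U$.

Two words in the same translate differ by an element of $4U$. If they differ in $u$ cells, then $2u(0.6)^2\le16D/49$, whence $u<D/2$. Each translate therefore contains at most $2^Db^{D/2}$ words. The proportion in question is at most
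$$23^m(2/\sqrt b)^D\le23^mb^{-D/4}\le23^me^{-5m}\le e^{-m}.$$

Next put $\eta=1/(14\sqrt b)$. The $R\times m$ matrices of operator norm at most one have an $\eta$-net $\mathscr N$ with
$$|\mathscr N|\le(42\sqrt b)^{Rm}<e^{bRm}\le e^{Mm}.$$
Draw $M$ words independently and uniformly. For each $\Phi'\in\mathscr N$, they all lie in $\operatorname{range}\Phi'+U$ with probability at most $e^{-Mm}$. We can therefore choose them so that this happens for no $\Phi'\in\mathscr N$. Take these words as the columns of $X$. Then (i) holds.

Suppose (ii) fails for a subspace $K$. By the Hahn–Banach theorem, each row of $X$ is within $1/10$ of $K^\perp$ in the maximum norm. So $X$ is entrywise within $1/10$ of a matrix $Z$ of rank at most $m$. Let $\Phi$ be an $R\times m$ matrix whose nonzero columns form an orthonormal basis of the range of $Z$. Choose $\Phi'\in\mathscr N$ within $\eta$ of $\Phi$. Each column of $Z$ has the form $\Phi y$ with $|y|\le2\sqrt R$, and
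$$|\Phi y-\Phi'y|\le2\eta\sqrt R=\sqrt D/7.$$
Thus every column of $X$ lies in $\operatorname{range}\Phi'+U$, a contradiction. ∎

THEOREM 4. *If $s\ge7000\,rk$, there are a normalized $r\times s$ game and a feasible polytope $S$ such that $S^{c\rho}$ is approachable for no $\mathscr I$ of rank at most $k+1$.*

*Proof.* Apply Lemma 4 with $\nu=\lfloor r/2\rfloor$, $m=rk+1$ and $M=\lfloor s/2\rfloor$. Its hypotheses hold. Moreover $m/\nu\le5k$ and $M/m\ge(s/(rk))^{1/2}$, so
$$\omega^{-1/2}\ge c\rho.\tag{5}$$

Give player II one *question* for each row $a$ of $X$. His remaining moves, at least $M$ in number, are *data*. Identify $M$ of them with the columns of $X$, and put $X_{aj}=0$ for the others. The moves of player I are the pairs $(i,\sigma)$ with $1\le i\le\nu$ and $\sigma\in\{0,1\}$, one pair being repeated if $r$ is odd. Write $i(a)$ for the group containing row $a$.

For mixed moves $p,q$, let $\pi$ be the law of $i$, let $\bar\sigma$ be the mean of $\sigma$, and let $\mu$ be the mass that $q$ gives to the data. Put
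$$y_a=\pi_{i(a)}\,\omega^{-1/2}\sum_{j\text{ data}}X_{aj}q_j,\qquad
g(p,q)=\tfrac13\big(\pi,\ q,\ \pi\otimes q,\ \bar\sigma,\ \mu,\ \bar\sigma\mu,\ y\big).$$
This is affine in each of $p$ and $q$. At pure moves each of the seven components has length at most one, the last by Lemma 4(i). So the game is normalized.

Consider, for every question $a$, the conditions
$$(1-\pi_{i(a)})(2q_a-1)\le0,\tag{6}$$
$$|\bar\sigma-y_a|\le4\bar\sigma\mu+4(1-\mu-q_a).\tag{7}$$
On expanding (6) and splitting (7) in two, they become affine inequalities in the coordinates of $g$, with gradients of length at most 24. Let $S$ be the polytope that these inequalities cut out of $C_G$.

To see that $S$ is feasible, fix $q$. Let $a^*$ be a question of greatest mass, and take $\pi_{i(a^*)}=1$. Every other question $a$ has $q_a\le(1-\mu)/2$, so (6) holds for all questions. Note that $0\le y_a\le1$. If $\mu\ge1/4$, take $\bar\sigma=1$; the right side of (7) is then at least one. If $\mu<1/4$, take $\bar\sigma=y_{a^*}$. Then (7) holds for $a^*$, and for every other question its right side is at least $2(1-\mu)>1$. Thus $S$ meets every $T(q)$.

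Now let $S^\varepsilon$ be approachable in $(G,\mathscr I)$, where $\operatorname{rank}\mathscr I\le k+1$. By Lemma 1, the vectors of $K(\mathscr I)$ supported on the columns of $X$ form a subspace of codimension at most $m$ in $\mathbb R^M$. By Lemma 4(ii), there are a question $a$ and probability vectors $u,u'$ on these columns with
$$u-u'\in K(\mathscr I),\qquad|(X(u-u'))_a|>1/5.$$

Put $\beta=1/320$. Let $q$ ask question $a$ with probability $1-\beta$ and otherwise follow $u$. Define $q'$ in the same way from $u'$. Lemma 2 provides one $p$ for which (6) and (7) hold, for both $q$ and $q'$, up to an error $\varepsilon'=24\varepsilon$.

If $\varepsilon'\ge1/4$, then $\varepsilon\ge c\rho$ already. Otherwise (6) gives $\pi_{i(a)}\ge1/2$. Let $y_a,y_a'$ be the values corresponding to $q,q'$. Both are at most $\beta\omega^{-1/2}$, and (7) gives
$$|\bar\sigma-y_a|\le4\beta\bar\sigma+\varepsilon',\qquad|\bar\sigma-y_a'|\le4\beta\bar\sigma+\varepsilon'.$$
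In particular $\bar\sigma\le2\beta\omega^{-1/2}+2\varepsilon'$. Consequently
$$\frac{\beta}{10\sqrt\omega}\le|y_a-y_a'|\le8\beta\bar\sigma+2\varepsilon'\le\frac{\beta}{20\sqrt\omega}+3\varepsilon'.$$
Hence $\varepsilon\ge c\,\omega^{-1/2}$. By (5), the theorem follows on decreasing $c$. ∎

**6. Rank near the threshold.** It remains to treat $s<7000\,rk$. In this range we allow the target to be chosen after the information matrix, as the definition of $\Delta$ permits.

THEOREM 5. *Let $rk<s-1$. There is a normalized $r\times s$ game such that, for every $\mathscr I$ of rank at most $k+1$, some feasible polytope $S$ has $S^{c\rho}$ not approachable. Together with Theorem 3, this proves (1).*

*Proof.* By Theorem 4 we may assume $s<7000\,rk$. Let $O$ be an orthogonal $s\times s$ matrix with entries of absolute value at most $\sqrt{2/s}$. The Hartley matrix
$$O_{aj}=s^{-1/2}\big(\cos(2\pi aj/s)+\sin(2\pi aj/s)\big)$$
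will do. Put $\nu=\lfloor r/2\rfloor$ and $n=\lceil s/\nu\rceil\le2s/\nu$. Divide the rows of $O$ into $\nu$ groups of at most $n$ rows. Let $A_i$ be $(s/(2n))^{1/2}$ times the $i$th group, padded with zero rows to size $n\times s$. The columns of $A_i$ have length at most one, and $\sum_iA_i^TA_i$ is $s/(2n)\ge\nu/4$ times the identity.

Give player I the moves $(i,\sigma)$ with $1\le i\le\nu$ and $\sigma=\pm1$, again repeating one if $r$ is odd. With $\pi$ the law of $i$ and $\bar\sigma$ the mean of $\sigma$, define the normalized game
$$g(p,q)=\tfrac12\Big(\pi,\ \bar\sigma,\ \sum_l\pi_lA_lq\Big).$$

Given $\mathscr I$, use Lemma 1 to choose $K\subseteq K(\mathscr I)$ of dimension $d$. Since $\sum_i\|A_i|_K\|_{HS}^2\ge\nu d/4$, some $i$ has $\|A_i|_K\|_{HS}^2\ge d/4$. This restriction has rank at most $\min\{d,n\}$. So some nonzero $v\in K$ satisfies
$$|A_iv|^2\ge\frac14\max\Big\{1,\frac dn\Big\}|v|^2\ge\frac14\max\Big\{\frac1s,\frac d{ns}\Big\}\|v\|_1^2.$$
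In the present range $n\le6s/r\le Ck$ and $d/s\ge c\,d/(rk)\ge c\Lambda$. Normalizing $v$ so that $\|v\|_1=2$, we obtain $v=q-q'$ with $q,q'\in Q$ and $|A_iv|\ge c\rho$.

Let $z=A_iv/|A_iv|$, and let
$$S=\{\tfrac12(\pi,\sigma,y)\in C_G:\pi_i=1,\ \sigma=\langle z,y\rangle\}.$$
For any $q''\in Q$, the choice $\pi_i=1$, $\bar\sigma=\langle z,A_iq''\rangle$ gives a point of $S\cap T(q'')$. Hence $S$ is feasible.

If $S^\varepsilon$ is approachable, Lemma 2 gives a $p$ with both $g(p,q)$ and $g(p,q')$ in $S^\varepsilon$. Then $1-\pi_i\le2\varepsilon$, and
$$|\bar\sigma-\langle z,A_iq\rangle|\le2\sqrt2\,\varepsilon+2(1-\pi_i)\le7\varepsilon.$$
The same holds for $q'$. Therefore $14\varepsilon\ge|A_iv|\ge c\rho$, and the theorem follows on decreasing $c$. ∎

I have not determined whether, in the range $s<7000\,rk$, one fixed target can force a loss of order $\rho$.

Two remarks concern player I's own moves. First, adjoining his move to each signal does not change $K(\mathscr I)$, and the negative results use only the dimension of this subspace. They therefore remain true for a player with perfect recall, although the upper bounds were obtained without it.

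Second, suppose the law of the signal is required not to depend on his move, as in §3 of [9]. The proof of Lemma 1 shows that such matrices of rank at most $rk+1$ conceal exactly the same subspaces as arbitrary matrices of rank at most $k+1$, and that $rk+1$ columns with positive entries suffice. Theorems 2–5 then hold with $rk+1$ in place of $k+1$ as the bound on the rank and on the number of columns. In the worst case, therefore, telling player I his own move does not improve the order of the loss, while letting the signal depend on that move saves a factor $r$ in rank.
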